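\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Convergence Proof for Spectral Radius Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the almost sure convergence theorem of Sandler, Klabjan, and Luo for stochastic gradient descent with a penalty on the spectral radius of the Hessian. The proof consists of a deterministic bound on the iterates, one Taylor inequality, one supermartingale, and one telescoping sum. The original argument relies on three premises that are missing from its list of assumptions: the inner loop finds the dominant eigenpair, the objective is smooth, and batching introduces no bias. We state these premises and show that the theorem is false if any one is dropped. Under the first alone, our proof still shows that every limit point is critical for the batch-averaged objective, which may be nonsmooth.
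\end{abstract}

\section{Introduction}

Penalizing curvature is a direct way to steer the training of a neural network toward a flat minimum. \citet{SKL} penalize the spectral radius of the Hessian of the loss, which they estimate on each batch with an iterative eigensolver. Their main theorem (Theorem 4.1 there) says that, almost surely, the values of the regularized objective converge and its gradients tend to zero.

Their proof is long. It differentiates an eigenvalue, tracks the error in the eigenvector, bounds three moments of the update, and applies the quasi-martingale convergence theorem three times.

Three observations remove most of this work. First, the assumptions hold batch by batch, so bounding the iterates requires no probability. Second, each update is the exact gradient of a smooth function that lies below the batch objective and nearly touches it. Thus, no eigenvalue has to be differentiated. Third, the square of a suitable measure of stationarity has summable increments, which forces that measure to zero.

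The statement itself needs care. Under only its six listed assumptions, the theorem is false. We prove its full conclusion under those assumptions and the further premises that the original proof uses, taking the latter in weaker form. This paper makes three contributions.

\begin{itemize}
\item We prove the theorem in about a page, quoting only the convergence of supermartingales that are bounded below.
\item We obtain from the same proof a result that allows biased batches, repeated eigenvalues, and the kink in the penalty.
\item We give a counterexample for the omission of each unlisted premise.
\end{itemize}

Section \ref{related} describes earlier proofs and what we borrow from them. Section \ref{algorithm} recalls the method. Section \ref{analysis} states the assumptions and results, and Section \ref{examples} contains the counterexamples.

\section{Related Work}
\label{related}

Several authors proved almost sure convergence of stochastic gradient descent (SGD) on smooth non-convex objectives. \citet{Bottou} treated the norm of the iterates, the objective, and the squared gradient norm by three quasi-martingale arguments. \citet{SKL} adapted this scheme, and we know of no other proof of their theorem. \citet{BT} dispensed with bounded iterates, and \citet{Orabona} gave a simpler argument for objectives that are bounded below. The usual proof today obtains a weighted sum of squared gradients from the theorem of \citet{RS} and then rules out oscillation by a separate lemma; see \citet{LM} and \citet{ML}. For bounded updates, the lemma is Proposition 2 of \citet{AIS} or Lemma A.5 of \citet{Mairal}. Its standard proof is by contradiction, using excursions of the sequence away from zero. Applied to the present method, this route still needs confinement of the iterates, a Lipschitz gradient for the penalty, and a bound on the error in that gradient.

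Others studied nonsmooth objectives. \citet{DR} and \citet{DDKL} proved stationarity of limit points through differential inclusions and a condition on critical values. \citet{DD} introduced one-sided stochastic models and used the Moreau envelope as a potential function. Our descent inequality \eqref{descent} is their computation, with an added error term. The closest almost sure result is that of \citet{LM}, who combined this inequality with Lipschitz continuity of the envelope's gradient, a further martingale, and an excursion argument. We instead follow the gap between the objective and its envelope, whose Lipschitz continuity is immediate. This gap also appears as an intermediate term in the estimates of \citet{LZZS}, who used square-summable steps to confine a normalized subgradient method. Many of these works allow more general noise than we do; our shortcuts use the batchwise bounds that \citet{SKL} assume.

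Two other ideas are borrowed. Freezing the maximizer of a maximum before differentiating goes back to \citet{Danskin}. Our telescoping step is a deterministic counterpart of Bottou's last step, and a discrete version of the device of integrating the derivative of a power, which \citet{Tao} used in place of Barb\u{a}lat's lemma.

It is also known that batch curvature differs from full curvature \citep{WML,AB}. \citet[Section 5.3]{SKL} observed this numerically. Our first counterexample shows its consequence for their theorem.

\section{Algorithm}
\label{algorithm}

\begin{table}[t]
\centering
\begin{tabular}{l|l}
Symbol & Meaning \\ \hline
$f_B,\ H_B,\ \rho_B$ & mean loss on batch $B$, its Hessian, and the spectral radius $\|H_B\|$ \\
$f,\ H,\ \rho$ & the same quantities on the whole data set \\
$H_k,\ \bar\rho_k$ & $H_{B_k}(w_k)$ and its spectral radius \\
$v_k,\ \rho_k$ & unit vector and Rayleigh quotient returned by the inner loop \\
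$e_k$ & eigenvalue error $\bar\rho_k-\rho_k$ \\
$\mP_k$ & history of the run before $B_k$ is drawn
\end{tabular}
\caption{Notation}
\label{notation}
\end{table}

Table \ref{notation} collects the notation. A batch is a subset of size $\U$ of a finite data set, and $\E_B$ is the average over all batches. We normalize the loss so that $f=\E_B f_B$, and we write $t^+:=\max\{0,t\}$. For weights $w\in\R^n$ and parameters $\mu\ge0$ and $K$, the objective is
$$g(w):=f(w)+\mu(\rho(w)-K)^+.$$
Its batch version and the average of that version are
$$g_B(w):=f_B(w)+\mu(\rho_B(w)-K)^+,\qquad G(w):=\E_B\, g_B(w).$$
Jensen's inequality gives $G\ge g$. The two agree when the batch is the whole data set.

\subsection{Update Rule}

The two algorithms of \citet{SKL} differ only in the inner loop, which is either power iteration or a preconditioned iteration (LOBPCG). Algorithm \ref{alg} covers both. We read the stopping test and the output of the loop as referring to the same vector. The step sizes $\alpha_k>0$, tolerances $\varepsilon_k>0$, and initial point $w_1$ are deterministic. A random $w_1$ is handled by conditioning on it.

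\begin{algorithm}[ht]
\For{$k=1,2,\dots$}{
Draw $B_k$ uniformly, independently of $\mP_k$ \\
Run the inner loop until its unit vector $v_k$ and $\rho_k:=v_k^TH_kv_k$ satisfy $\|H_kv_k-\rho_kv_k\|\le\varepsilon_k$ \\
$s_k=\mathbf{1}(\rho_k>K)$ \\
$p_k=\nabla f_{B_k}(w_k)+\mu s_k\,v_k^T\nabla H_{B_k}(w_k)v_k$ \\
$w_{k+1}=w_k-\alpha_kp_k$
}
\caption{SGD with Spectral Radius Regularization}
\label{alg}
\end{algorithm}

\subsection{The Update as an Exact Gradient}

The expression $v^T\nabla H_B(w)v$ denotes the gradient of $w\mapsto v^TH_B(w)v$ with $v$ held fixed. Accordingly, we freeze $B_k$, $s_k$, and $v_k$ and define
$$m_k(w):=f_{B_k}(w)+\mu s_k\left(v_k^TH_{B_k}(w)v_k-K\right).$$
A Rayleigh quotient is at most the spectral radius, and $s_kt\le t^+$ with equality at $t=\rho_k-K$. Hence
\begin{equation}\label{model}
\nabla m_k(w_k)=p_k,\qquad m_k\le g_{B_k},\qquad m_k(w_k)=f_{B_k}(w_k)+\mu(\rho_k-K)^+.
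\end{equation}
These relations hold however inaccurate $v_k$ is.

\section{Algorithm Convergence Analysis}
\label{analysis}

This section states the results and indicates their proofs, which are given in full in Appendix \ref{proofs}. We begin with the six assumptions of \citet{SKL}, in their order.

\begin{enumerate}[wide=0pt,label=\textbf{A\arabic*},ref=A\arabic*]
\item\label{smooth} Each $f_B$ is of class $C^5$, and $\inf g>-\infty$.
\item\label{steps} The series $\sum\alpha_k^2$ and $\sum\alpha_k\varepsilon_k$ converge, and $\sum\alpha_k$ diverges.
\item\label{growth} For all batches and unit vectors $v$, both $\|\nabla f_B(w)\|$ and $|v^TH_B(w)v|$ are at most a constant times $1+\|w\|$.
\item\label{lip} Each $H_B$ is Lipschitz.
\item\label{tol} The tolerances are at most $1$ and tend to $0$.
\item\label{horizon} For some $0<D<\infty$ and every batch $B$,
$$\inf_{\|w\|^2\ge D,\ v}\ w^T\left[\nabla f_B(w)+\mu v^T\nabla H_B(w)v\right]>0.$$
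\end{enumerate}

The original paper writes \ref{smooth} and \ref{lip} for the full loss but applies them to batches (in the proof of its Lemma 4.2), so we state them for batches. Its bounds on second, third, and fourth powers are equivalent to \ref{growth}. It places no restriction on $v$ in \ref{horizon}; we need only unit vectors and $v=0$. Our main proof uses four derivatives of $f_B$, and it does not use \ref{tol}, the lower bound on $g$, or the second bound in \ref{growth}.

The original proof also relies on the following premises. Section \ref{examples} shows that they do not follow from \ref{smooth}--\ref{horizon} and cannot be omitted.

\begin{enumerate}[wide=0pt,label=\textbf{A\arabic*},ref=A\arabic*,start=7]
\item\label{overlap} The inner loop stops, and its output is not nearly orthogonal to the dominant eigenspace. That is, there are a constant $c>0$ and unit vectors $\bar v_k$ with $H_k\bar v_k=\bar\rho_k\bar v_k$ and $|\bar v_k^Tv_k|\ge c$.
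\item\label{unbiased} The objective $g$ is of class $C^1$, and exact updates are unbiased. That is, at every $w$, the direction computed from a unit eigenvector of $H_B(w)$ with eigenvalue $\rho_B(w)$ has mean $\nabla g(w)$ over $B$.
\end{enumerate}

\citet{SKL} identify the spectral radius with the dominant eigenvalue (their Section 3.2) and assert that $\|v_k-\bar v_k\|\le\varepsilon_k\le1$ (their Lemma 4.1). This gives \ref{overlap} with $c=1/2$. In proving their theorem, they assert that
\begin{equation}\label{asserted}
g\in C^3\qquad\text{and}\qquad \left\|\E[p_k\mid\mP_k]-\nabla g(w_k)\right\|\le C_1\varepsilon_k.
\end{equation}
Assumption \ref{unbiased} keeps one derivative and the case of zero tolerance. For power iteration, Appendix \ref{inner} reduces the overlap bound in \ref{overlap} to a condition on the starting vector and removes it for a random start. For LOBPCG, whose initialization and inner step sizes are left free, \ref{overlap} is a requirement on those choices.

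We first convert the stopping test into a bound on the eigenvalue error.

\begin{lemma}\label{eigenvalue}
Under \ref{overlap}, we have $0\le e_k\le\varepsilon_k/c$.
\end{lemma}

The proof takes the inner product of the residual with $\bar v_k$. Next, we confine the iterates on every run.

\begin{lemma}\label{bounded}
Under \ref{smooth}--\ref{horizon}, there is a deterministic $R$ such that $\|w_k\|\le R$ for all $k$, whatever batches and unit vectors $v_k$ occur.
\end{lemma}

Beyond the radius $\sqrt D$, a step multiplies $1+\|w_k\|^2$ by at most $1+O(\alpha_k^2)$, and these factors have a finite product.

Let $X$ be the closed ball of radius $R+1$ about the origin. There are finitely many batches, and $X$ and the unit sphere are compact. Thus, by \ref{smooth}, one deterministic constant $\ell>0$ bounds $\|\nabla m_k\|$ and $\|\nabla^2m_k\|$ on $X$ for every $k$ and every run. In particular, $\|p_k\|\le\ell$.

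\begin{lemma}\label{onesided}
Under \ref{smooth}--\ref{horizon}, every $y\in X$ satisfies
$$p_k^T(y-w_k)\le g_{B_k}(y)+\ell\|y-w_k\|^2-g_{B_k}(w_k)+\mu e_k.$$
\end{lemma}

This is Taylor's inequality for $m_k$, combined with \eqref{model}.

We call $w$ a \emph{critical point} of $G$ if $G(y)\ge G(w)-o(\|y-w\|)$ as $y\to w$. Where $G$ is differentiable, this means $\nabla G(w)=0$. Part (b) of the following result is the theorem of \citet{SKL}.

\begin{theorem}\label{main}
Under \ref{smooth}--\ref{overlap}, the iterates of Algorithm \ref{alg} have the following properties almost surely.
\begin{enumerate}[label=(\alph*)]
\item The values $G(w_k)$ converge, and every limit point of $(w_k)$ is a critical point of $G$.
\item If \ref{unbiased} also holds, then $g(w_k)$ converges and $\nabla g(w_k)\to0$.
\end{enumerate}
\end{theorem}

We write $G=V+\Delta$, where $V$ is the Moreau envelope of $G$ on $X$. Lemma \ref{onesided} yields a supermartingale, from which $V(w_k)$ converges and $\sum\alpha_k\Delta(w_k)<\infty$. The increments of $\Delta(w_k)^2$ are then summable, so $\Delta(w_k)\to0$. Interior zeros of $\Delta$ are critical points, and under \ref{unbiased} the functions $G$ and $g$ differ by a constant.

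\section{Counterexamples}
\label{examples}

We now show that $\nabla g(w_k)\to0$ can fail when any one of the three premises is omitted. Take $\alpha_k=\varepsilon_k=1/k$. Let $h:\R\to\R$ be smooth and compactly supported, with $|h''|\le1$, $h'(0)=0$, and $h'''(0)\ne0$. A small multiple of $w^3$ times a cutoff function will do. Every loss below is smooth and, on each component of the complement of a large ball, equals a strictly convex quadratic. Therefore \ref{smooth}--\ref{horizon} hold. In the first two examples, $n=1$ and all Hessians are positive, so \ref{overlap} holds as well.

\subsection{Batch Bias}

Take two samples with losses $3w^2+h(w)$ and $w^2-h(w)$, and let $\U=1$, $\mu=1$, and $K=4$. The batch Hessians lie in $[5,7]$ and $[1,3]$, respectively. Hence
$$g(w)=2w^2,\qquad G(w)=2w^2+1+\tfrac12h''(w).$$
Both functions are smooth, but $G'(0)\ne0$. By Theorem \ref{main}(a), almost surely $0$ is not a limit point of $(w_k)$, so $g'(w_k)=4w_k$ does not tend to zero. Defining $f$ as the sum of the losses does not help, since then $g'(w)=8w$.

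\subsection{The Kink in the Penalty}

Let $\sigma$ be smooth, odd, and nondecreasing, with $\sigma(w)=w$ on $[0,1]$ and $\sigma=3/2$ on $[2,\infty)$. Take a single sample, so that there is no sampling bias, with $f''=2+\sigma$ and $f'(0)=-1$. For $\mu=K=2$, we have $g=f+2\sigma^+$. Then
$$g'=f'<-1\ \text{ on }(-\infty,0),\qquad g'=f'+2>1\ \text{ on }(0,1],\qquad g'\ge f'>1\ \text{ on }(1,\infty).$$
Thus $g$ is not differentiable at $0$, and $|g'|>1$ everywhere else. No sequence has $g'(w_k)\to0$.

\subsection{The Wrong Eigenvector}

Let $n=2$, and let $\chi$ be a smooth, compactly supported function equal to $1$ near the origin. Take a single sample with loss
$$f(x,z)=3x^2+z^2+\eta x^3\chi(x,z),$$
where $\eta>0$ is so small that $\|H-\operatorname{diag}(6,2)\|\le1$ everywhere. Let $\mu=1$ and $K=4$. The dominant eigenvalue is simple and at least $5$, so $g=f+\rho-4$ is smooth and \ref{unbiased} holds. Near the origin, $\rho=6+6\eta x$.

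Set $w_1=0$ and start every inner loop at $(0,1)^T$. The residual is zero, so either loop returns this vector and $\rho_k=2<K$. Hence $p_k=\nabla f(0)=0$ and $w_k=0$ for all $k$, whereas $\nabla g(0)=(6\eta,0)^T\ne0$.

\section{Conclusion}

We proved the convergence theorem for spectral radius regularization with a single supermartingale. The proof needs no eigenvalue derivatives, higher moments, or excursion arguments, and it never differentiates the envelope.

The proof also identifies the function that the method optimizes: the batch average $G$. The conclusion for $g$ requires the additional premises of smoothness and unbiased updates, and very simple losses violate each of them.

\appendix

\section{Convergence Analysis Proofs}
\label{proofs}

We quote one result, Doob's theorem: a supermartingale that is bounded below by a constant converges almost surely to a finite limit \citep[Chapter 11]{Williams}.

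We start with the eigenvalue error (Lemma \ref{eigenvalue}).

\begin{proof}
Since $\rho_k$ is a Rayleigh quotient, $e_k\ge0$. By \ref{overlap}, the symmetry of $H_k$, and the stopping test,
\[c\,e_k\le e_k|\bar v_k^Tv_k|=\left|\bar v_k^T(H_kv_k-\rho_kv_k)\right|\le\varepsilon_k.\qedhere\]
\end{proof}

We turn to the bound on the iterates (Lemma \ref{bounded}).

\begin{proof}
Let $r_k:=1+\|w_k\|^2$. For a unit vector $v$, the norm of $v^T\nabla H_Bv$ is at most the Lipschitz constant of $H_B$. So \ref{growth} and \ref{lip} give $\|p_k\|^2\le Ar_k$ for a constant $A$.

If $\|w_k\|^2\ge D$, then \ref{horizon} with $v=s_kv_k$ gives $w_k^Tp_k\ge0$, and so $r_{k+1}\le r_k+\alpha_k^2\|p_k\|^2$. Otherwise, $r_k\le1+D$, and we use $r_{k+1}\le2r_k+2\alpha_k^2\|p_k\|^2$. In both cases,
$$r_{k+1}\le(1+A\alpha_k^2)\max\{r_k,\,2+2D\}.$$
By induction, $r_k\le\max\{r_1,2+2D\}\prod_{j\ge1}(1+A\alpha_j^2)$, which is finite by \ref{steps}.
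\end{proof}

The one-sided inequality (Lemma \ref{onesided}) comes next.

\begin{proof}
The map $t\mapsto t^+$ is $1$-Lipschitz, so \eqref{model} gives $m_k(w_k)\ge g_{B_k}(w_k)-\mu e_k$. By \eqref{model} and Taylor's theorem on the convex set $X$,
\[g_{B_k}(y)\ge m_k(y)\ge g_{B_k}(w_k)-\mu e_k+p_k^T(y-w_k)-\ell\|y-w_k\|^2.\qedhere\]
\end{proof}

Finally, we prove convergence (Theorem \ref{main}).

\begin{proof}
Since $\rho_B=\|H_B\|$, the function $G$ is Lipschitz on $X$. For $w\in X$, define
$$V(w):=\min_{y\in X}\left\{G(y)+\ell\|y-w\|^2\right\},\qquad\Delta(w):=G(w)-V(w)\ge0.$$
As a minimum of functions with a common Lipschitz constant on $X$, the function $V$ is Lipschitz, and hence so is $\Delta$. Write $V_k:=V(w_k)$ and $\Delta_k:=\Delta(w_k)$.

\emph{Step 1: descent.} Let $y_k$ attain the minimum defining $V_k$. We take the lexicographically first minimizer, so that $y_k$ is determined by $\mP_k$. Using $y_k$ as a candidate for $V_{k+1}$ gives
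$$V_{k+1}\le G(y_k)+\ell\|y_k-w_k+\alpha_kp_k\|^2\le V_k+2\ell\alpha_k\,p_k^T(y_k-w_k)+\ell^3\alpha_k^2.$$
By Lemmas \ref{onesided} and \ref{eigenvalue}, the conditional mean of $p_k^T(y_k-w_k)$ is at most $V_k-G(w_k)+\mu\varepsilon_k/c$. Therefore
\begin{equation}\label{descent}
\E[V_{k+1}\mid\mP_k]\le V_k-2\ell\alpha_k\Delta_k+\beta_k,
\end{equation}
where $\beta_k:=2\ell\mu\alpha_k\varepsilon_k/c+\ell^3\alpha_k^2$ is deterministic and summable by \ref{steps}.

\emph{Step 2: convergence.} By \eqref{descent}, the process $V_k+\sum_{j<k}(2\ell\alpha_j\Delta_j-\beta_j)$ is a supermartingale. It is bounded below by $\min_XV-\sum_j\beta_j$, so it converges almost surely. Fix a run on which it does. Since $V$ is bounded and $\Delta\ge0$, the series $\sum\alpha_k\Delta_k$ converges, and then so does $V_k$.

As $\Delta$ is Lipschitz and $\|p_k\|\le\ell$, we have $|\Delta_{k+1}-\Delta_k|\le C\alpha_k$ for a constant $C$. Thus
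$$\left|\Delta_{k+1}^2-\Delta_k^2\right|\le2C\alpha_k\Delta_k+C^2\alpha_k^2.$$
The right-hand side is summable, so $\Delta_k$ converges. Its limit is $0$, because $\sum\alpha_k\Delta_k<\infty$ and $\sum\alpha_k=\infty$.

\emph{Step 3: part (a).} The values $G(w_k)=V_k+\Delta_k$ converge. Any limit point $w^*$ lies in the interior of $X$ and satisfies $\Delta(w^*)=0$. This says that $G(y)\ge G(w^*)-\ell\|y-w^*\|^2$ for all $y\in X$, so $w^*$ is critical.

\emph{Step 4: part (b).} The proof of Lemma \ref{onesided} applies at any point of $X$, and its error term vanishes for an exact eigenvector. We apply it at $w$ and at $y$, average over $B$, and use \ref{unbiased} to get
$$\nabla g(w)^T(y-w)-\ell\|y-w\|^2\le G(y)-G(w)\le\nabla g(y)^T(y-w)+\ell\|y-w\|^2$$
for all $w,y\in X$. Since $\nabla g$ is continuous, $G$ is differentiable in the interior of $X$ with $\nabla G=\nabla g$. So $G-g$ is constant there, and $g(w_k)$ converges. By (a), the continuous function $\nabla g$ vanishes at every limit point of the bounded sequence $(w_k)$. Hence $\nabla g(w_k)\to0$.
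\end{proof}

A reader who grants the assertions \eqref{asserted} outright needs only Lemma \ref{bounded} and Step 2. In that case, Taylor's theorem for $g$ on $X$ gives \eqref{descent} with the Lipschitz functions $V=g$ and $\Delta=\|\nabla g\|^2/(2\ell)$, and with $\beta_k$ a constant multiple of $\alpha_k^2+\alpha_k\varepsilon_k$. Step 2 then says that $g(w_k)$ converges and $\nabla g(w_k)\to0$.

\section{Initialization of Power Iteration}
\label{inner}

This appendix is not needed for Theorem \ref{main}; it explains when power iteration supplies the required accuracy. Suppose that $\bar\rho_k$ is an eigenvalue of $H_k$, possibly repeated, and that $-\bar\rho_k$ is not. Fix a corresponding unit eigenvector $\bar v_k$. Let $u$ be the unit starting vector, and suppose that $t:=|\bar v_k^Tu|>0$. Expanding $u$ in an eigenbasis shows that the residual tends to zero, so the loop stops. The overlap with $\bar v_k$ never decreases, because for a unit vector $v$,
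$$\frac{|\bar v_k^TH_kv|}{\|H_kv\|}=\frac{\bar\rho_k}{\|H_kv\|}\,|\bar v_k^Tv|\ge|\bar v_k^Tv|.$$
Thus \ref{overlap} holds whenever the starting vectors satisfy $t\ge c$.

Now let $u$ be uniform on the sphere, independent of $\mP_k$ and $B_k$. Then $\Pr(t\le a)\le C_na$ for all $a>0$, where $C_n$ depends only on $n$. The proof of Lemma \ref{eigenvalue} gives $te_k\le\varepsilon_k$. Let $d_1,\dots,d_n\ge0$ be the eigenvalues of $\bar\rho_kI-H_k$. The stopping test places $\rho_k$ within $\varepsilon_k$ of an eigenvalue of $H_k$, so $|d_j-e_k|\le\varepsilon_k$ for some $j$. If $e_k>2\varepsilon_k$, then $e_k/2\le d_j\le2e_k$. Consequently,
$$e_k\le2\varepsilon_k+\sum_{j=1}^n2d_j\,\mathbf{1}(td_j\le2\varepsilon_k),\qquad\text{and so}\qquad\E[e_k\mid\mP_k]\le(2+4nC_n)\varepsilon_k.$$
Step 1 uses only this conditional mean. Theorem \ref{main} therefore holds for randomly started power iteration without a lower bound on the overlap.

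\end{document}
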